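\documentclass[12pt]{article}

\usepackage{amsmath,amsfonts,amssymb}
\usepackage{times}
\usepackage{natbib}
\usepackage[plain,noend]{algorithm2e}
\usepackage[margin=1in]{geometry}

\newcommand{\argmin}{\operatorname*{argmin}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\Fit}{\operatorname{Fit}}
\newcommand{\Ens}{\operatorname{Ens}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}

\begin{document}

\title{The Double Penalty Model without Convexity:\\ Sharp Separability Thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A prediction rule that adds a black box to an interpretable function is usually fitted one part at a time. Wang and Zhou proved that this converges linearly when the cosine between the two function classes is at most $\theta<1$, by an argument that needs both classes to be convex. We remove convexity. For arbitrary classes and penalties, replacing the two fits by averages of $k$ and $l$ coupled fits gives linear convergence down to the statistical error. The factor is arbitrarily close to $\rho=\theta^2(1+1/k)(1+1/l)$, where $\theta$ is measured on such averages, and the convex theorem is the case $k=l=\infty$. The threshold is sharp: if $\rho>1$, every procedure based on fitting the classes separately needs exponentially many fits in the worst case. We also obtain rates for each part under population separability and finite error variance. For a linear part and a $\nu$-smooth black box in dimension $p$, the squared error of the coefficients is of order $n^{-1}+\theta^2n^{-2\nu/(2\nu+p)}$, and no estimator improves on this over all separable classes.
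\end{abstract}

\textit{keywords}: Double penalty model; Ensembles; Nonconvex function classes; Oracle complexity; Separability.

\section{Introduction}

A prediction rule is easier to understand when much of it is carried by a simple function. \citet{wang2019} formalized this by writing the regression function as $f^*+g^*$, with $f^*$ in an interpretable class $\F$ and $g^*$ in a flexible class $\G$, and by giving each part its own penalty. The classes are separable if the cosine between them is at most some $\theta<1$. Their Theorem 1 states that fitting the two parts in turn then reduces the error by a factor $\theta^2$ per iteration. Their Theorem 2 treats a linear class and an orthogonal Sobolev class. It bounds the squared error of both parts by $O_P(n^{-2\nu/(2\nu+p)})$, a rate they conjectured to be optimal for the linear coefficients.

The proof of the convergence theorem takes convex combinations within each class. Trees, neural networks and sparse linear models do not allow this, and for nonconvex classes the iteration can stall even on noiseless data. In this paper, we determine how much separability is needed without convexity. We replace each fit by a small ensemble, of size $k$ for $\F$ and $l$ for $\G$, and prove global linear convergence down to the statistical error whenever
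\begin{align}\label{rho}
\rho(\theta):=\theta^2\Big(1+\frac1k\Big)\Big(1+\frac1l\Big)<1.
\end{align}
For convex problems the algorithm and the rate reduce to those of Wang and Zhou. If $\rho(\theta)>1$, we show that no procedure built from separate fits succeeds with subexponentially many of them. We also extend the consistency theorem to nonconvex and nonorthogonal classes, and find where the conjectured rate is the right one.

For convex problems, \citet{park2026} recently characterized the sharp energy contraction factor of block minimization. For nonconvex classes, \citet{hegde2012} proved global recovery when the cosine is sufficiently small, and \citet{ha2017} proved local convergence under curvature conditions. A nonconvex projection is known to cost a factor of two \citep{oymak2018}, which accounts for the case $k=l=1$ of \eqref{rho}. For sparse vectors and low-rank matrices, enlarging the fitted model is known to relax such conditions \citep{liu2020,axiotis2021}. Our contribution is the exact tradeoff for arbitrary classes, with a converse that covers all procedures. The ensemble criterion we use is a member of the family studied in negative correlation learning \citep{liu1999} and $Q$-aggregation \citep{dai2012}. The notion of linear convergence down to the statistical error follows \citet{agarwal2012}.

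On the statistical side, \citet[Theorem 4.3]{tuo2019} obtained the parametric rate for the orthogonal projected kernel model under an exponential moment condition. The conjecture as originally posed is therefore false, and we do not claim that fact as new. Further results for linear function spaces are in \citet{geer2015}, \citet{tuo2024} and \citet{bing2026}. We show that the conjectured rate does become the minimax rate, for suitable nonconvex classes, at every positive value of the cosine.

\section{The model and an ensemble fitting algorithm}

We observe $y_i=f^*(x_i)+g^*(x_i)+\epsilon_i$ for $i=1,\dots,n$, where $x_i\in\Omega$, $f^*\in\F$ and $g^*\in\G$. The errors are i.i.d., independent of the design, with mean zero and variance $\sigma^2<\infty$. Write $\langle u,v\rangle_n=n^{-1}\sum_iu(x_i)v(x_i)$ and $\|u\|_n^2=\langle u,u\rangle_n$, and use the same notation for vectors in $\RR^n$. The double penalty estimator is
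\begin{align}\label{model}
(\hat f,\hat g)\in\argmin_{f\in\F,\,g\in\G}\ \|y-f-g\|_n^2+L_f(f)+L_g(g).
\end{align}
Neither the classes nor the real-valued penalties $L_f$ and $L_g$ need be convex. A \textit{fit} of $\G$ is the computation of
\begin{align*}
\Fit_\G(z,t)\in\argmin_{g\in\G}\ \|z-g\|_n^2+tL_g(g),\qquad z\in\RR^n,\ t>0,
\end{align*}
and similarly for $\F$. We assume that these minima are attained. Ties may be broken arbitrarily. The algorithm of \citet{wang2019}, which we call the \textit{plain iteration}, sets $g_m=\Fit_\G(y-f_{m-1},1)$ and $f_m=\Fit_\F(y-g_m,1)$.

For an ensemble $\bg=(g^1,\dots,g^l)\in\G^l$, put $\bar g=l^{-1}\sum_jg^j$ and $\bar L_g(\bg)=l^{-1}\sum_jL_g(g^j)$. Given a target $z$, define
\begin{align}\label{Q}
Q_z(\bg)=\|z-\bar g\|_n^2+\frac{1}{l(l+1)}\sum_{j=1}^l\|g^j-\bar g\|_n^2+\bar L_g(\bg).
\end{align}
Completing the square shows that $Q_z$ is minimized over a single member by one fit, namely
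\begin{align}\label{refit}
g^j\leftarrow\Fit_\G\bigg(\frac{l+1}{2}z-\frac12\sum_{i\ne j}g^i,\ \frac{l+1}{2}\bigg).
\end{align}
Fix $\eta\in(0,1/4]$ and let $T=\lceil l/\eta\rceil$. The \textit{ensemble step} $\Ens_{\G,l}(z)$ is as follows.
\begin{enumerate}
\item Let $\bg_0$ consist of $l$ copies of $\Fit_\G(z,1)$.
\item For $t=0,\dots,T-1$, try \eqref{refit} on each member of $\bg_t$ separately. Let $\bg_{t+1}$ be the candidate with the smallest $Q_z$.
\item Take the first $t<T$ that minimizes the drop $Q_z(\bg_t)-Q_z(\bg_{t+1})$, and return the mean of $\bg_t$.
\end{enumerate}
The step $\Ens_{\F,k}$ is defined in the same way.

\begin{algorithm}[h]
\caption{Iterative ensemble algorithm}\label{alg}
\textbf{Input:} The data, the two fitting routines, ensemble sizes $k$ and $l$, and $\eta$.\\
Set $f_0=\Fit_\F(y,1)$.\\
\textbf{For} $m=1,2,\dots$, set $g_m=\Ens_{\G,l}(y-f_{m-1})$ and then $f_m=\Ens_{\F,k}(y-g_m)$.
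\end{algorithm}

One iteration uses $O((k^2+l^2)/\eta)$ fits, whatever the sample size and the classes. The ensemble step returns $\Fit_\G(z,1)$ in two cases, because the first drop is zero. One is $l=1$. The other is when $\G$ and $L_g$ are convex, since then $Q_z(\bg)\ge\|z-\bar g\|_n^2+L_g(\bar g)\ge Q_z(\bg_0)$ for every $\bg$. In the convex case the output does not depend on $l$, and we allow $l=\infty$. This means that the step is a single fit, that ensembles have one member, and that $1/l$ is read as zero in rates. The same convention applies to $k$.

\section{Separable function classes}

Let $\F_k$ be the set of averages of $k$ members of $\F$, with repetition allowed, and define $\G_l$ likewise. We call the classes \textit{empirically separable of order $(k,l)$} with constant $\theta_2\in[0,1)$ if
\begin{align}\label{sep}
|\langle a,b\rangle_n|\le\theta_2\|a\|_n\|b\|_n\qquad\text{for all } a\in\F_k-\F,\ b\in\G_l-\G.
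\end{align}
They are \textit{$L_2$-separable of order $(k,l)$} with constant $\theta_1\in[0,1)$ if the same inequality holds for the inner product $\langle\cdot,\cdot\rangle_2$ of the design distribution. For convex classes the order is irrelevant. \citet{wang2019} state their condition for members of the classes but apply it to differences, so \eqref{sep} is the condition their proof uses.

\subsection{Convergence of Algorithm \ref{alg}}

The analysis rests on the following property of one ensemble step.

\begin{lemma}\label{lemstep}
Let $z\in\RR^n$ and $g^\circ\in\G$, and define
$W(\bg)=2\langle z-g^\circ,\bar g-g^\circ\rangle_n-\bar L_g(\bg)+L_g(g^\circ)$.
Suppose that for some $s,\Delta\ge0$,
\begin{align}\label{Wcond}
W(\bg)\le2s\|\bar g-g^\circ\|_n+\eta\|\bar g-g^\circ\|_n^2+\Delta\qquad\text{for all }\bg\in\G^l.
\end{align}
Then the ensemble selected by $\Ens_{\G,l}(z)$ satisfies $\|\bar g-g^\circ\|_n^2\le W(\bg)$ and
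\begin{align*}
\|\bar g-g^\circ\|_n\le(1+2\eta)\Big(1+\frac1l\Big)s+\sqrt{2\Delta}.
\end{align*}
\end{lemma}

Take any reference pair $(f^\circ,g^\circ)\in\F\times\G$, with residual $r=y-f^\circ-g^\circ$. Define the slack
\begin{align*}
\Delta_g=\sup_{\bg\in\G^l}\big\{2\langle r,\bar g-g^\circ\rangle_n-\bar L_g(\bg)+L_g(g^\circ)-\eta\|\bar g-g^\circ\|_n^2\big\}\ge0,
\end{align*}
and define $\Delta_f$ in the same way. For a separability constant $\theta$, put
\begin{align}\label{q}
q_f=(1+2\eta)\Big(1+\frac1k\Big)\theta,\qquad q_g=(1+2\eta)\Big(1+\frac1l\Big)\theta,\qquad q=q_fq_g.
\end{align}
Since $q=(1+2\eta)^2\rho(\theta)$, a small $\eta$ gives $q<1$ whenever $\rho(\theta)<1$.

\begin{theorem}\label{thmconv}
Let the classes and penalties be arbitrary, suppose \eqref{sep} holds, and take $\theta=\theta_2$ in \eqref{q}. For every reference pair and every $m\ge1$,
\begin{align}\label{half}
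\|g_m-g^\circ\|_n\le q_g\|f_{m-1}-f^\circ\|_n+\sqrt{2\Delta_g},\qquad
\|f_m-f^\circ\|_n\le q_f\|g_m-g^\circ\|_n+\sqrt{2\Delta_f}.
\end{align}
In particular, if $q<1$, then
\begin{align*}
\|f_m-f^\circ\|_n\le q^m\|f_0-f^\circ\|_n+\frac{\sqrt{2\Delta_f}+q_f\sqrt{2\Delta_g}}{1-q}.
\end{align*}
If moreover $\Delta_f=\Delta_g=0$, the mean penalties of the selected ensembles tend to $L_f(f^\circ)$ and $L_g(g^\circ)$.
\end{theorem}

At the reference pair $(f^*,g^*)$, the slack is an offset complexity in the sense of \citet{liang2015}. It vanishes if there is no noise and no penalty. For another example, let $\G$ be, on the design points, a union of $M$ linear spaces of dimension at most $D$, as sparse linear models and trees with $D$ leaves are. Let $L_g=0$ and let the errors be Gaussian. Then $\eta\Delta_g$ is at most the largest squared norm of the projection of $\epsilon$ on $M^l$ spaces of dimension at most $lD+1$. For fixed $l$ and $\eta$ this gives $\Delta_g=O_P((D+\log M)/n)$, the usual order of the squared error when $f^*$ is known. Section \ref{seclower} shows that the slack cannot be omitted for nonconvex classes.

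\begin{corollary}\label{corconv}
The following statements hold.
\begin{enumerate}
\item[(i)] If both classes and both penalties are convex and \eqref{sep} holds, then each half of the plain iteration contracts the distance to $(\hat f,\hat g)$ by the factor $\theta_2$. This recovers Theorem 1 of \citet{wang2019}.
\item[(ii)] Let $\F$ and $\G$ be arbitrary subsets of translates of two linear spaces that are empirically separable with constant $\theta_2<1$. Then Theorem \ref{thmconv} applies with $q$ as close to $\theta_2^2$ as desired.
\item[(iii)] Under separability of order $(1,1)$, Theorem \ref{thmconv} applies to the plain iteration with $q=4(1+2\eta)^2\theta_2^2$. If $\F$ and $L_f$ are convex, it applies with $q=2(1+2\eta)^2\theta_2^2$.
\end{enumerate}
\end{corollary}

By (ii), if the linear spans are separable, convexity can be dropped over the whole range $\theta_2<1$. The plain iteration does not achieve this.

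\begin{example}
Let $a$ and $b$ be unit vectors with $\langle a,b\rangle_n=-\theta_2$, where $1/2<\theta_2<1$. Take $\F=\{0,a\}$, $\G=\{a,a+b\}$, $y=a$ and no penalties. The unique solution of \eqref{model} is $(0,a)$. Since $\|a+b\|_n<1$, the plain iteration starts at $f_0=a$ and stays at $(a,a+b)$. Algorithm \ref{alg} converges to $(0,a)$ if $k=l>\theta_2/(1-\theta_2)$ and $\eta$ is small.
\end{example}

\subsection{Rates under $L_2$-separability}

Rich classes are often not empirically separable. For instance, the projected Mat\'ern kernel is strictly positive definite \citep[Theorem 3.2]{tuo2019}, so its function space can match any linear function at the design points. The empirical separability asserted in Corollary 2 of \citet{wang2019} thus fails. We now work under $L_2$-separability alone.

\begin{assumption}\label{ass}
The $x_i$ are i.i.d. The class $\F$ is a subset of a separable Hilbert space $\HH_f$ of functions with squared norm $\|v\|_{L_2}^2+J_f(v)^2$, where $J_f^2$ is a nonnegative quadratic form. For some $\alpha_f\in[0,1)$ and $C<\infty$,
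\begin{align*}
\|v\|_\infty^2\le C\lambda^{-\alpha_f}\big\{\|v\|_{L_2}^2+\lambda J_f(v)^2\big\},\qquad v\in\HH_f,\ 0<\lambda\le1.
\end{align*}
The penalty is $L_f=\lambda_fJ_f^2$ with $\lambda_f\asymp n^{-1/(1+\alpha_f)}$. The same holds for $\G$, with subscript $g$.
\end{assumption}

Under the uniform design on $[0,1]^p$, linear functions satisfy this with $J=0$ and $\alpha=0$. The Sobolev space $H^\nu$ with $\nu>p/2$ satisfies it with $\alpha=p/(2\nu)$ and $J$ any equivalent Hilbert norm. This follows from the interpolation inequality $\|v\|_\infty\le C\|v\|_{L_2}^{1-\alpha}\|v\|_{H^\nu}^{\alpha}$.

\begin{theorem}\label{thmrate}
Suppose Assumption \ref{ass} holds and the classes are $L_2$-separable of order $(k,l)$ with constant $\theta_1$. Take $\theta=\theta_1$ in \eqref{q}.
\begin{enumerate}
\item[(i)] If $q<1$, there is a constant $C_0$ such that, uniformly in $m\ge C_0\log n$,
\begin{align*}
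\|f_m-f^*\|_{L_2}^2=O_P(\lambda_f+\theta_1^2\lambda_g),\qquad\|g_m-g^*\|_{L_2}^2=O_P(\lambda_g+\theta_1^2\lambda_f).
\end{align*}
\item[(ii)] Every minimizer $(\hat f,\hat g)$ of \eqref{model} has the same rates, whatever the value of $q$.
\item[(iii)] If both classes are convex, each half of the plain iteration contracts the distance to $(\hat f,\hat g)$ by a factor $\theta_1+o_P(1)$ that does not depend on $m$. Distance is here measured by $(\|\cdot\|_n^2+L_f)^{1/2}$ and $(\|\cdot\|_n^2+L_g)^{1/2}$.
\end{enumerate}
The classes, $\theta_1$, $f^*$ and $g^*$ may depend on $n$, provided that $f^*$ and $g^*$ stay bounded in $\HH_f$ and $\HH_g$, and that $\theta_1$, and in (i) also $q$, stay bounded away from one.
\end{theorem}

Each part thus has the rate it would have on its own, plus $\theta_1^2$ times the rate of the other part. Below the threshold, $O(\log n)$ fits attain these rates.

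\subsection{The generalized partially linear model}\label{secplm}

Let the design be uniform on $[0,1]^p$ and let $\F=\{x^T\beta:\beta\in\RR^p\}$, with $L_f=0$. Let $\G$ be any subset of $H^\nu$, $\nu>p/2$, with $L_g=\lambda\|\cdot\|_{H^\nu}^2$ and $\lambda\asymp n^{-2\nu/(2\nu+p)}$. Any equivalent Hilbert norm may be used. Since $\|x^T\beta\|_{L_2}\asymp\|\beta\|_2$, Theorem \ref{thmrate} specializes as follows.

\begin{corollary}\label{corplm}
If the classes are $L_2$-separable of order $(\infty,l)$ with constant $\theta_1$, then
\begin{align*}
\|\hat\beta-\beta^*\|_2^2=O_P\big(n^{-1}+\theta_1^2n^{-\frac{2\nu}{2\nu+p}}\big),\qquad\|\hat g-g^*\|_{L_2}^2=O_P\big(n^{-\frac{2\nu}{2\nu+p}}\big).
\end{align*}
If $\theta_1^2(1+1/l)<1$ and $\eta$ is small, Algorithm \ref{alg} attains these rates with $O(\log n)$ fits.
\end{corollary}

Theorem 2 of \citet{wang2019} concerns the case in which $\G$ is the orthogonal complement of $\F$, so that $\theta_1=0$, and the errors are sub-Gaussian. The next theorem shows that both terms in our bound for $\hat\beta$ are needed.

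\begin{theorem}\label{thmminimax}
Let the errors be Gaussian with $\sigma>0$, and let $l<\infty$. There is $c=c(l,\nu,p,\sigma)>0$ with the following property. For every $\theta_1\in[0,1)$, the unit ball of $H^\nu$ contains a class $\G$ that is $L_2$-separable from $\F$ of order $(\infty,l)$ with constant $\theta_1$, and such that for all $n$,
\begin{align*}
\inf_{\tilde\beta}\ \sup_{\beta^*\in\RR^p,\,g^*\in\G}P\Big\{\|\tilde\beta-\beta^*\|_2^2\ge c\big(n^{-1}+\theta_1^2n^{-\frac{2\nu}{2\nu+p}}\big)\Big\}\ge\frac14.
\end{align*}
The infimum is over all estimators, which may use full knowledge of $\G$.
\end{theorem}

The rate conjectured by Wang and Zhou is therefore the worst-case minimax rate for every fixed $\theta_1>0$. Nonconvexity is essential here. If $\G$ is convex, the residual of $x$ after projection on the closed span of $\G-\G$ is a valid instrument, and the resulting moment estimator has squared error $O_P(n^{-1})$.

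\section{Function classes beyond the threshold}\label{seclower}

We now show that \eqref{rho} cannot be relaxed by changing the algorithm. A \textit{fitting procedure} sees the data and calls $\Fit_\F$ and $\Fit_\G$ with any arguments, in any order, adaptively and possibly at random. It has no other access to the classes. Its computing power is unlimited, and it may return any function $\tilde f$.

\begin{theorem}\label{thmlower}
Let $l<\infty$ and $\theta_2\in(0,1)$, let the design points be distinct, and let both penalties be zero. There is $c>0$ such that the following holds for all large $n$ and every fitting procedure that uses at most $e^{cn}$ fits.
\begin{enumerate}
\item[(i)] Suppose $k\le\infty$ and $\rho(\theta_2)>1$. There are classes satisfying \eqref{sep}, and noiseless data $y=f^*+g^*$ with $\|f^*\|_n=\|g^*\|_n=1$, for which
\begin{align*}
P\big(\|\tilde f-f^*\|_n\ge1/2\big)\ge1-e^{-cn}.
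\end{align*}
If $k=\infty$, then $\F$ is a linear space, which may be disclosed to the procedure.
\item[(ii)] Suppose $k<\infty$, with no condition on $\rho(\theta_2)$. There are classes in the unit ball satisfying \eqref{sep}, and data $y$, for which \eqref{model} has a unique solution and $P(\|\tilde f-\hat f\|_n\ge1/2)\ge1-e^{-cn}$.
\end{enumerate}
\end{theorem}

For noiseless data of the kind in (i), Theorem \ref{thmconv} reaches error $\delta$ with $O(\log(1/\delta))$ fits if $\rho(\theta_2)<1$. So the number of fits jumps at $\rho=1$ from being independent of $n$ to being exponential in $n$. In particular, if only differences of single members are separable, the critical cosine is $1$ for two convex classes, $1/\sqrt2$ for one, and $1/2$ for none. Part (ii) shows that linear convergence to the exact minimizer does not extend to nonconvex classes for any $\theta_2>0$.

The same transition occurs in the statistical model.

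\begin{theorem}\label{thmgap}
Let $k\le\infty$, $l<\infty$, $\theta_1<1$ and $\rho(\theta_1)>1$. Let the design be uniform on $[0,1]^p$, and let both penalties be nonnegative multiples of $\|\cdot\|_{H^\nu}^2$, where $\nu>p/2$. For every $A>0$ there is $c>0$ with the following property. For every fitting procedure that uses at most $n^A$ fits, there are classes in $H^\nu$, depending on $n$ and $L_2$-separable of order $(k,l)$ with constant $\theta_1$, and $f^*$ and $g^*$ in the unit ball of $H^\nu$, such that
\begin{align*}
P\big\{\|\tilde f-f^*\|_{L_2}^2\ge c(\log n)^{-2\nu/p}\big\}\to1.
\end{align*}
\end{theorem}

On these same instances, the properly tuned global minimizer has squared error $O_P(n^{-2\nu/(2\nu+p)})$ by Theorem \ref{thmrate}(ii). The obstruction is thus computational.

\section{Discussion}

In this work, we have identified the separability under which the two parts of a double penalty model can be recovered by fitting them one at a time. Without convexity, a class fitted by an ensemble of size $k$ multiplies the convergence factor by $1+1/k$, and the resulting threshold cannot be improved by any procedure. Nonconvexity also has a statistical cost, since it can force the interpretable part to share the slow rate of the black box.

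Several points remain open. We have not treated the boundary case $\rho=1$, or optimized the number of fits near it. Algorithm \ref{alg} returns averages of $k$ and $l$ members, so a sparse interpretable part may become $k$ times less sparse. Finally, the lower bounds concern the worst classes and access through fits, and a procedure that uses the structure of a particular class may do better.

\appendix
\numberwithin{equation}{section}
\numberwithin{lemma}{section}

\section{Proof of Lemma \ref{lemstep}}

Let $l<\infty$. Put $\zeta=z-g^\circ$, $b^j=g^j-g^\circ$ and $b=\bar g-g^\circ$. Expanding \eqref{Q} gives
\begin{align*}
Q_z(\bg)=\|\zeta\|_n^2+L_g(g^\circ)-W(\bg)+\frac1{l(l+1)}\bigg(\Big\|\sum_jb^j\Big\|_n^2+\sum_j\|b^j\|_n^2\bigg).
\end{align*}
Let $\bg^{(j)}$ be $\bg$ with its $j$th member replaced by $g^\circ$. This replacement lowers the large bracket by exactly $2l\langle b,b^j\rangle_n$, because the two terms $\|b^j\|_n^2$ cancel. The weight in \eqref{Q} was chosen for this cancellation. Also, $W$ is a sum over $j$ of terms that depend only on $g^j$ and vanish at $g^j=g^\circ$. Hence
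\begin{align}\label{swap}
\sum_{j=1}^l\big\{Q_z(\bg)-Q_z(\bg^{(j)})\big\}=\frac{2l}{l+1}\|b\|_n^2-W(\bg).
\end{align}

Write $b_t=\bar g_t-g^\circ$. The values $Q_z(\bg_t)$ are nonincreasing in $t$. We have $Q_z(\bg_0)\le\|\zeta\|_n^2+L_g(g^\circ)$ by the definition of a fit, and $Q_z(\bg_t)\ge\|\zeta-b_t\|_n^2+\bar L_g(\bg_t)$ by \eqref{Q}. Therefore, for $t\le T$,
\begin{align}\label{total}
0\le Q_z(\bg_0)-Q_z(\bg_t)\le W(\bg_t)-\|b_t\|_n^2\le\frac{s^2}{1-\eta}+\Delta,
\end{align}
where the last inequality follows from \eqref{Wcond} by maximizing over $\|b_t\|_n$. This proves the first claim.

Now let $\bg$ be the selected ensemble and $u=\|b\|_n$. Its drop is at most $1/T\le\eta/l$ times the right side of \eqref{total}. Each term on the left of \eqref{swap} is at most this drop, since \eqref{refit} minimizes over the $j$th member. With $\kappa=2l/(l+1)-\eta$, we obtain from \eqref{Wcond} and \eqref{swap} that
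\begin{align*}
\kappa u^2\le2su+\frac{\eta s^2}{1-\eta}+(1+\eta)\Delta.
\end{align*}
Solving for $u$, and using $\sqrt{x+x'}\le\sqrt x+\sqrt{x'}$ and $\sqrt{1+x}\le1+x/2$, gives
\begin{align*}
u\le\frac{2s}{\kappa}+\frac{\eta s}{2(1-\eta)}+\sqrt{\frac{(1+\eta)\Delta}{\kappa}}.
\end{align*}
Since $\kappa\ge(1-\eta)\,2l/(l+1)\ge1-\eta$ and $\eta\le1/4$,
\begin{align*}
u\le\frac{1+\eta/2}{1-\eta}\Big(1+\frac1l\Big)s+\sqrt{\frac{1+\eta}{1-\eta}\Delta}\le(1+2\eta)\Big(1+\frac1l\Big)s+\sqrt{2\Delta}.
\end{align*}

If $\G$ and $L_g$ are convex, Jensen's inequality shows that \eqref{Wcond} for single functions implies \eqref{Wcond} for every finite $l$. The output does not depend on $l$, so letting $l\to\infty$ covers the case $l=\infty$.

\section{Proof of Theorem \ref{thmconv} and Corollary \ref{corconv}}

In the step that produces $g_m$, we have $z-g^\circ=r-(f_{m-1}-f^\circ)$ with $f_{m-1}\in\F_k$. By \eqref{sep} and the definition of $\Delta_g$, condition \eqref{Wcond} holds with $s=\theta_2\|f_{m-1}-f^\circ\|_n$ and $\Delta=\Delta_g$. Lemma \ref{lemstep} gives the first inequality in \eqref{half}, and the second follows by symmetry. Substituting one into the other and summing a geometric series gives the bound on $\|f_m-f^\circ\|_n$.

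If $q<1$ and both slacks vanish, then $s$ and $\|g_m-g^\circ\|_n$ tend to zero. For the selected ensembles, $W\ge0$ by Lemma \ref{lemstep}, so $W\to0$ by \eqref{Wcond}. The inner product in $W$ also tends to zero, and hence $\bar L_g\to L_g(g^\circ)$. The same argument applies to $f$.

For Corollary \ref{corconv}(i), take $(f^\circ,g^\circ)=(\hat f,\hat g)$. Comparing $\hat g$ with $\hat g+t(g-\hat g)$ and letting $t\downarrow0$ gives $2\langle r,g-\hat g\rangle_n\le L_g(g)-L_g(\hat g)$ for all $g\in\G$. Thus $\Delta_g=0$ for every $\eta$, and likewise $\Delta_f=0$. Take $k=l=\infty$ and let $\eta\downarrow0$ in \eqref{half}, which does not change the iterates. For (ii), condition \eqref{sep} holds with the same constant for all $k$ and $l$, so we may take them large and $\eta$ small. For (iii), take $(k,l)=(1,1)$ or $(\infty,1)$.

\section{Proof of Theorem \ref{thmrate}}

Define $|a|_f^2=\|a\|_{L_2}^2+\lambda_fJ_f(a)^2$ on $\HH_f$, and $|b|_g$ likewise on $\HH_g$. Let
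\begin{align*}
\chi_g=\sqrt{\lambda_g}J_g(g^*)+\sup_{|b|_g\le1}|\langle\epsilon,b\rangle_n|,\qquad
\omega_{fg}=\sup_{|a|_f\le1,\ |b|_g\le1}|\langle a,b\rangle_n-\langle a,b\rangle_2|.
\end{align*}
Define $\chi_f$, $\omega_{ff}$ and $\omega_{gg}$ analogously. We need the following lemma.

\begin{lemma}\label{lemmom}
Under Assumption \ref{ass}, $\chi_i=O_P(\sqrt{\lambda_i})$ and $\omega_{ij}=O_P(\sqrt{n\lambda_i\lambda_j})=o_P(1)$ for $i,j\in\{f,g\}$.
\end{lemma}

\noindent\textit{Proof.}
In $(\HH_f,|\cdot|_f)$, evaluation at $x$ is represented by an element $K_x^f$ with $|K_x^f|_f^2\le C\lambda_f^{-\alpha_f}\le C'n\lambda_f$. The supremum in $\chi_f$ is the norm of $n^{-1}\sum_i\epsilon_iK_{x_i}^f$, whose second moment is at most $C'\sigma^2\lambda_f$. Next, $\omega_{fg}$ is at most the Hilbert--Schmidt norm of the centered average of the $K_{x_i}^f\otimes K_{x_i}^g$, whose second moment is at most $C'^2n\lambda_f\lambda_g$. The other cases are the same. Finally, $\sqrt n\lambda_f$ and $\sqrt n\lambda_g$ tend to zero because $\alpha_f,\alpha_g<1$. \hfill$\square$

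\medskip
We work on the event $\omega_{ff},\omega_{gg}\le1/2$. Below, $C$ depends only on $\eta$.

\medskip
\noindent\textbf{Step 1: one ensemble step.}
Let $z=y-f$ with $f\in\F_k$, let $a=f-f^*$, and take $g^\circ=g^*$. For any $\bg\in\G^l$, put $b=\bar g-g^*$, $u=\|b\|_n$ and $v=\sqrt{\lambda_g}J_g(b)$. By the definition of $\omega_{gg}$,
\begin{align}\label{normeq}
\|b\|_{L_2}\le u+\sqrt{\omega_{gg}}\,|b|_g,\qquad|b|_g^2\le2(u^2+v^2).
\end{align}
Since $J_g^2$ is a nonnegative quadratic form on $\HH_g$,
\begin{align}\label{pen}
\bar L_g(\bg)-L_g(g^*)\ge\lambda_gJ_g(\bar g)^2-\lambda_gJ_g(g^*)^2\ge v^2-2\sqrt{\lambda_g}J_g(g^*)|b|_g.
\end{align}
Separability gives $|\langle a,b\rangle_n|\le\theta_1\|a\|_{L_2}\|b\|_{L_2}+\omega_{fg}|a|_f|b|_g$. Set
\begin{align*}
s=\theta_1\|a\|_{L_2},\qquad\xi=\chi_g+\omega_{fg}|a|_f+\sqrt{\omega_{gg}}\,s.
\end{align*}
Because $z-g^*=\epsilon-a$, these bounds yield
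\begin{align}\label{Wstat}
W(\bg)\le2su+2\xi|b|_g-v^2\le2su+\eta u^2+\frac{2\xi^2}{\eta}-(1-\eta)v^2.
\end{align}
Thus \eqref{Wcond} holds with $\Delta=2\xi^2/\eta$, and the selected ensemble has $u\le q_g\|a\|_{L_2}+C\xi$. It also has $u^2\le W(\bg)$. By \eqref{Wstat}, this gives $(1-\eta)(u^2+v^2)\le2su+\Delta$, and so $|b|_g\le C(s+\xi)$.

Fix $\tau\in(0,1]$, and put $N_f(a)=\|a\|_{L_2}+\tau|a|_f$ and $N_g(b)=\|b\|_{L_2}+\tau|b|_g$. Combining the last two bounds with \eqref{normeq}, we find
\begin{align}\label{rec}
N_g(b)\le\tilde q_gN_f(a)+C\chi_g,\qquad\tilde q_g=q_g+C\theta_1(\tau+\sqrt{\omega_{gg}})+C\omega_{fg}/\tau.
\end{align}
The same inequality holds with $f$ and $g$ exchanged.

\medskip
\noindent\textbf{Step 2: proof of (i).}
Fix $q'\in(q,1)$. By Lemma \ref{lemmom}, we can fix $\tau$ so small that $\tilde q_f\tilde q_g\le q'$ with probability tending to one. The initial fit $f_0$ is a step with ensemble size one, in which the other part has error $-g^*$. Step 1 applies to it with the Cauchy--Schwarz inequality in place of separability, and gives $N_f(f_0-f^*)=O_P(1)$. Iterating \eqref{rec},
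\begin{align*}
N_f(f_m-f^*)+N_g(g_m-g^*)\le O_P(1)\,(q')^{m-1}+O_P\big(\sqrt{\lambda_f}+\sqrt{\lambda_g}\big),
\end{align*}
where the random factors do not depend on $m$. For $m\ge C_0\log n-1$ with $C_0$ large, the first term is $O_P(n^{-1/2})$ and is absorbed by the second.

Now apply \eqref{rec} once more. We have $\tilde q_g=O(\theta_1+\omega_{fg})$ and
\begin{align*}
\omega_{fg}\sqrt{\lambda_f}=O_P\big(\sqrt n\lambda_f\sqrt{\lambda_g}\big)=o_P\big(\sqrt{\lambda_g}\big).
\end{align*}
Hence $N_g(g_m-g^*)=O_P(\sqrt{\lambda_g}+\theta_1\sqrt{\lambda_f})$ uniformly in $m\ge C_0\log n$. The bound for $f_m$ is symmetric.

\medskip
\noindent\textbf{Step 3: proof of (ii).}
Let $a=\hat f-f^*$ and $b=\hat g-g^*$. Comparing the objective at $(\hat f,\hat g)$ and $(f^*,g^*)$, and using \eqref{pen},
\begin{align*}
\|a+b\|_n^2+\lambda_fJ_f(a)^2+\lambda_gJ_g(b)^2\le2\chi_f|a|_f+2\chi_g|b|_g.
\end{align*}
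By separability and Lemma \ref{lemmom}, the left side is at least $\{1-\theta_1-o_P(1)\}(|a|_f^2+|b|_g^2)$. Thus $|a|_f+|b|_g=O_P(\sqrt{\lambda_f}+\sqrt{\lambda_g})$. Each of $\hat f$ and $\hat g$ is a fit to the residual of the other, so \eqref{rec} applies with $k=l=1$. The last paragraph of Step 2 gives the stated rates.

\medskip
\noindent\textbf{Step 4: proof of (iii).}
Let $a=f_{m-1}-\hat f$ and $b=g_m-\hat g$. Adding the first-order conditions for $g_m$ and $\hat g$ over the convex set $\G$ gives
\begin{align*}
\|b\|_n^2+\lambda_gJ_g(b)^2\le-\langle a,b\rangle_n\le(\theta_1+\omega_{fg})|a|_f|b|_g.
\end{align*}
Moreover $(1-\omega_{gg})|b|_g^2\le\|b\|_n^2+\lambda_gJ_g(b)^2$, and similarly for $a$. The contraction factor is therefore at most $(\theta_1+\omega_{fg})\{(1-\omega_{ff})(1-\omega_{gg})\}^{-1/2}$. The other half of the iteration is symmetric.

\section{Proof of Theorem \ref{thmminimax}}\label{appminimax}

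We use two standard facts, here and in the next section.

(F1) If $\gamma>0$ and $M\le e^{d\gamma^2/4}$, then $\RR^d$ contains $M$ unit vectors whose pairwise inner products are at most $\gamma$ in absolute value. Indeed, by Hoeffding's inequality a pair of normalized random sign vectors violates this with probability at most $2e^{-d\gamma^2/2}$, and there are fewer than $M^2/2$ pairs.

(F2) There is an $L_2$-orthonormal sequence $\phi_1,\phi_2,\dots$, which is $L_2$-orthogonal to the linear functions and pairwise orthogonal in $H^\nu$, such that $\mu_i=\|\phi_i\|_{H^\nu}^2$ is nondecreasing and $\mu_i\asymp i^{2\nu/p}$. This holds because the singular values of the embedding of $H^\nu([0,1]^p)$ in $L_2$ are of order $i^{-\nu/p}$ \citep{edmunds1996}. Restricting to a subspace of codimension $p$ shifts their index by at most $p$.

The device of choosing a hard bit below comes from lower bounds for worst-case smooth functionals \citep{nemirovski2000,koltchinskii2021}.

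\medskip
\noindent\textbf{The class.}
Let $\psi$ be a linear function with $\|\psi\|_{L_2}=1$. Consider the levels $j$ for which $B_j=\lfloor2^j/(16l^2)\rfloor\ge1$. Put $R_j=c_02^{-j\nu/p}$, where $c_0$ is so small that $R_j(\mu_{2^{j+1}}^{1/2}+\|\psi\|_{H^\nu})\le1$ for all $j$. By (F1), the span of $\{\phi_i:2^j\le i<2^{j+1}\}$ contains a set $\mathcal C_j$ of $2^{B_j}$ functions with $L_2$ norm $R_j$ and pairwise cosines at most $1/(2l)$ in absolute value. Index them by strings of $B_j$ signs.

Let $n_j=\lfloor\sigma^2B_j/(4R_j^2)\rfloor$. Draw $w$ uniformly from $\mathcal C_j$, and generate $n_j$ observations with regression function $w$. The mutual information between $w$ and the data is at most the Kullback--Leibler divergence from the model with regression function zero, which is $n_jR_j^2/(2\sigma^2)\le B_j/8$. The $B_j$ signs are independent, so their individual mutual informations with the data sum to at most $B_j/8$. Hence one sign, which we call $S(w)$, has mutual information at most $1/8$.

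Mutual information with a uniform sign is the mean divergence of the two conditional laws from their mixture. By Pinsker's inequality, the laws of the data given $S(w)=1$ and given $S(w)=-1$ are thus within total variation distance $1/2$. So for $n\le n_j$, every guess of $S(w)$ is wrong with probability at least $1/4$.

With $\tau=\theta_1/\sqrt{2(l+1)}$, define
\begin{align*}
f_w=\tau\|w\|_{L_2}S(w)\psi,\qquad g_w=w-f_w,\qquad\G=\{0\}\cup\Big\{g_w:w\in\bigcup_j\mathcal C_j\Big\}.
\end{align*}
This class lies in the unit ball of $H^\nu$ and does not depend on $n$.

\medskip
\noindent\textbf{Separability.}
Any $b\in\G_l-\G$ can be written as $\sum_w\pi_wg_w$ with at most $l+1$ terms. The matrix of cosines of the functions $w$ involved has least eigenvalue at least $1-l/(2l)=1/2$. They are orthogonal to $\F$, so $\|b\|_{L_2}^2\ge\frac12\sum_w\pi_w^2\|w\|_{L_2}^2$. The projection of $b$ on $\F$ has norm at most
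\begin{align*}
\tau\sum_w|\pi_w|\,\|w\|_{L_2}\le\tau\sqrt{2(l+1)}\,\|b\|_{L_2}=\theta_1\|b\|_{L_2}.
\end{align*}

\medskip
\noindent\textbf{The bound.}
Given $n$, take the first level with $n_j\ge n$. Since $n_j\asymp2^{j(2\nu+p)/p}$ for large $j$, we have $R_j^2\asymp n^{-2\nu/(2\nu+p)}$. The pair $(f_w,g_w)$ has regression function $w$, and an estimate at $L_2$ distance less than $\tau R_j$ from $f_w$ determines $S(w)$. Hence, for some $w\in\mathcal C_j$, the error is at least $\tau R_j$ with probability at least $1/4$.

Next take $g^*=0$ and $f^*=\pm\sigma\psi/(2\sqrt n)$. These two models have divergence $1/2$, and so total variation distance at most $1/2$. Under one of them, the error is at least $\sigma/(2\sqrt n)$ with probability at least $1/4$. The larger of the two bounds proves the theorem.

\section{Proof of Theorems \ref{thmlower} and \ref{thmgap}}

As is usual in oracle lower bounds \citep{nemirovski1983}, we hide a random direction in a space of high dimension. The following lemma supplies decoys that hide it while keeping the separability constant near its critical value.

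\begin{lemma}\label{lemdecoy}
For $\gamma\in(0,1/20]$ there is an integer $C_\gamma$ with the following property. Let $E_0$ and $E_1$ be orthogonal subspaces of a Hilbert space, of dimensions $d$ and $C_\gamma d$, and let $P_0$ be the projection on $E_0$. There is a finite set $\D$ of points of the form $\gamma u+(1-\gamma)v$, with unit vectors $u\in E_0$ and $v\in E_1$, such that the following hold.
\begin{enumerate}
\item[(a)] For every $z$, $\max_{g\in\D}\langle z,g\rangle\ge\gamma\|P_0z\|/2$.
\item[(b)] Let $w\in E_0$ be a unit vector and $\G=\D\cup\{w\}$. For every finite $l$, each $b\in\G_l-\G$ can be written as $\sum_{g\in\G}\pi_gg$ with
\begin{align*}
\|\pi\|_1\le2\|\pi\|_2,\qquad\pi_w^2\le\frac l{l+1}\|\pi\|_2^2,\qquad\|b\|^2\ge(1-6\gamma)\|\pi\|_2^2.
\end{align*}
Consequently $\|P_0b\|\le\Gamma_l\|b\|$, where $\Gamma_l=\{\sqrt{l/(l+1)}+2\gamma\}/\sqrt{1-6\gamma}$.
\end{enumerate}
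\end{lemma}

\noindent\textit{Proof.}
Let $u_1,\dots,u_M$ be a $1$-net of the unit sphere of $E_0$, with $M\le3^d$. By (F1), there are unit vectors $v_1,\dots,v_M\in\RR^{d'}$, where $d'=\lceil5/\gamma^2\rceil d$, with $|\langle v_i,v_{i'}\rangle|\le\gamma$ for $i\ne i'$. Let $h=\lceil1/\gamma\rceil$, and let $e_0,\dots,e_h\in\RR^h$ be the unit vertices of a regular simplex. They sum to zero and have pairwise inner products $-1/h$. Identify $E_1$ with $\RR^{d'}\otimes\RR^h$, and set
\begin{align*}
\D=\{\gamma u_i+(1-\gamma)\,v_i\otimes e_t:\ 1\le i\le M,\ 0\le t\le h\}.
\end{align*}
For fixed $i$, these points average to $\gamma u_i$. By the net property, some $i$ has $\langle z,u_i\rangle\ge\|P_0z\|/2$. This proves (a).

For (b), write $b=\bar g-g_0$. Let $m_g$ be the multiplicity of $g\ne g_0$ in the average $\bar g$, and let $j=\sum_gm_g\le l$. Take $\pi_g=m_g/l$ and $\pi_{g_0}=-j/l$. Then $\|\pi\|_1=2j/l$ and $|\pi_w|\le j/l$. Since the $m_g$ are integers, $\|\pi\|_2^2\ge(j^2+j)/l^2$. This gives the first two inequalities.

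Every member of $\G$ has squared norm at least $1-2\gamma$. Distinct members have inner product at most $\gamma$ in absolute value, because $\gamma^2+(1-\gamma)^2\gamma\le\gamma$. Hence
\begin{align*}
\|b\|^2\ge(1-2\gamma)\|\pi\|_2^2-\gamma\|\pi\|_1^2\ge(1-6\gamma)\|\pi\|_2^2.
\end{align*}
The last claim follows from $\|P_0b\|\le|\pi_w|+\gamma\|\pi\|_1$. \hfill$\square$

\subsection{Proof of Theorem \ref{thmlower}}

Identify functions with vectors in $(\RR^n,\langle\cdot,\cdot\rangle_n)$. For a $\gamma$ chosen below, let $d=\lfloor n/(1+2C_\gamma)\rfloor$. Take orthogonal subspaces $E_0,E_1,E_2$ of dimensions $d,C_\gamma d,C_\gamma d$. Let $\D_1\subset E_0\oplus E_1$ and $\D_2\subset E_0\oplus E_2$ be given by Lemma \ref{lemdecoy}. For unit vectors $w,w'\in E_0$, set
\begin{align}\label{inst}
y=0,\qquad\G=\D_1\cup\{w'\},\qquad\F=\begin{cases}\D_2\cup\{w\},&k<\infty,\\E_0,&k=\infty.\end{cases}
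\end{align}

For (i), take $w'=-w$ and $(f^*,g^*)=(w,-w)$. For $a\in\F_k-\F$ and $b\in\G_l-\G$,
\begin{align*}
|\langle a,b\rangle_n|=|\langle P_0a,P_0b\rangle_n|\le\Gamma_k\Gamma_l\|a\|_n\|b\|_n,
\end{align*}
where $\Gamma_\infty=1$. As $\gamma\to0$, $\Gamma_k\Gamma_l$ tends to $\{(1+1/k)(1+1/l)\}^{-1/2}$, which is less than $\theta_2$ because $\rho(\theta_2)>1$. So \eqref{sep} holds for small $\gamma$.

For (ii), take $\langle w,w'\rangle_n=-\theta_2/2$ and $\gamma=\theta_2/20$. Every other pair in $\F\times\G$ has inner product at most $\gamma$ in absolute value. By Lemma \ref{lemdecoy}(b), condition \eqref{sep} holds with constant $(\theta_2/2+4\gamma)/(1-6\gamma)\le\theta_2$. The objective in \eqref{model} equals $2-\theta_2$ at $(w,w')$ and is at least $2-6\gamma>2-\theta_2$ elsewhere. Thus $\hat f=w$.

In both cases it remains to show that $w$ is hard to find. Apply a uniformly random rotation of $E_0$ to the pair $(w,w')$, so that each vector is uniform on the sphere. Break ties among decoys by a fixed order. Call $z$ \textit{blind} if
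\begin{align*}
\max\big\{|\langle z,w\rangle_n|,\ |\langle z,w'\rangle_n|\big\}\le\gamma\|P_0z\|_n/2.
\end{align*}
For a fixed unit vector $u\in E_0$ and $0\le t<1$, the spherical cap bound gives $P(\langle u,w\rangle_n>t)\le e^{-dt^2/2}$ \citep{ball1997}. So a fixed $z$ fails to be blind with probability at most $4e^{-d\gamma^2/8}$.

A fit maximizes $2\langle z,g\rangle_n-\|g\|_n^2$. Every decoy has squared norm $\gamma^2+(1-\gamma)^2\le1-\gamma$, whereas $w$ and $w'$ have norm one. By Lemma \ref{lemdecoy}(a), a fit of a finite class at a blind $z$ therefore returns the same point as it would with the planted vector removed. When $k=\infty$, fits of $\F=E_0$ do not depend on $w$ at all.

Fix the internal randomness of a procedure that makes at most $N$ fits. Run it with the planted vectors removed from the finite classes, stopping after $N$ fits. Its queries and its output $\tilde f$ in this run do not depend on $(w,w')$. With probability at least $1-4(N+1)e^{-d\gamma^2/8}$, they are all blind. By induction on the queries, the run on \eqref{inst} is then identical. If $\|\tilde f-w\|_n<1/2$, then
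\begin{align*}
2\langle\tilde f,w\rangle_n>\|P_0\tilde f\|_n^2+3/4\ge\sqrt3\,\|P_0\tilde f\|_n,
\end{align*}
so $\tilde f$ is not blind. Averaging over the internal randomness, we obtain a fixed pair $(w,w')$ for which
\begin{align}\label{fail}
P\big(\|\tilde f-w\|_n<1/2\big)\le4(N+1)e^{-d\gamma^2/8}.
\end{align}
Since $d$ is proportional to $n$, this is at most $e^{-cn}$ when $N\le e^{cn}$, $c$ is small and $n$ is large.

\subsection{Proof of Theorem \ref{thmgap}}

We repeat the construction for part (i) in $L_2$. Let $d=\lceil8(A+1)\gamma^{-2}\log n\rceil$ and $d_1=2C_\gamma d$. With $\phi_i$ as in (F2), let $E_1\oplus E_2$ be spanned by $\phi_1,\dots,\phi_{d_1}$, and let $E_0$ be spanned by the next $d$ functions. Write $E=E_0\oplus E_1\oplus E_2$. Multiply the classes in \eqref{inst} by $R=\mu_{d_1+d}^{-1/2}\asymp(\log n)^{-\nu/p}$, and take $f^*=Rw=-g^*$.

For small $\gamma$ the classes are $L_2$-separable of order $(k,l)$ with constant $\theta_1$, as before. Both $f^*$ and $g^*$ lie in the unit ball of $H^\nu$. The responses are pure noise, so the data are independent of $w$.

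We check that the planted vectors are still larger than all decoys, in both norms that enter a fit. By (F2), $\mu_{d_1+d}\le\mu_{2d_1}\le C_1\mu_{d_1}$, with $C_1$ independent of $\gamma$. For small $\gamma$, every scaled decoy $g$ therefore satisfies
\begin{align*}
\|g\|_{H^\nu}^2\le R^2\mu_{d_1}\{C_1\gamma^2+(1-\gamma)^2\}\le R^2\mu_{d_1}\le\|Rw\|_{H^\nu}^2.
\end{align*}
Next apply Lemma \ref{lemmom} to $H^\nu$ with $\lambda=n^{-2\nu/(2\nu+p)}$. Since $\lambda\mu_{d_1+d}\to0$, there is an event of probability tending to one, depending only on the design, on which
\begin{align*}
\big|\|v\|_n^2-\|v\|_{L_2}^2\big|\le\frac\gamma3\|v\|_{L_2}^2\qquad\text{for all }v\in E.
\end{align*}
On this event, $\|g\|_n^2\le R^2(1+\gamma/3)(1-\gamma)<R^2(1-\gamma/3)\le\|Rw\|_n^2$.

Condition on data in this event. For a query $z\in\RR^n$, let $z'\in E$ satisfy $\langle z,v\rangle_n=\langle z',v\rangle_2$ for all $v\in E$. The fit maximizes $2\langle z',g\rangle_2-\|g\|_n^2-tL_g(g)$, and similarly for $\F$. If $z'$ is blind for the $L_2$ inner product, the two comparisons above show that the planted vector does not affect the answer, for any $t>0$. The argument leading to \eqref{fail} now gives a $w$ with
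\begin{align*}
P\big(\|\tilde f-f^*\|_{L_2}<R/2\big)\le4(n^A+1)n^{-A-1}+o(1)\to0.
\end{align*}

\end{document}
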